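# On the Price of Delay in the Information Bottleneck for Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information bottleneck (IB) problem for a stationary Gaussian pair is studied under a delay constraint: each relevant sample must be predicted, under log-loss, from its past and from messages that look at most $d$ samples ahead. Arbitrarily many independent copies of the source may be quantized jointly, which separates the cost of delay from the cost of a finite quantizer dimension. For bounded spectra, with the signal and noise spectra bounded away from zero, the optimal trade-off over all codes is determined for every $d$. If the spectra are also smooth and the SNR spectrum crosses the water level, always with nonzero slope, the loss relative to water-filling is asymptotic to a constant times $d^{-3}$. The constant is given by the water level, the slopes at the crossings, and one universal number defined by a band-limited extremal problem. Under the analogous assumptions, the same law with the same universal number holds for the quadratic Gaussian rate-distortion problem.

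## I. Introduction

The information bottleneck (IB) method [1] judges a compressed signal by how much it reveals about a second, relevant signal. Its natural sources, such as speech, video and sensor outputs, have memory, and their descriptions are often useful only if they arrive in time.

Without a time limit, the Gaussian case is well understood. The vector problem was solved in [2]. Dikshtein, Weinberger and Shamai [3] express the IB rate of a stationary Gaussian pair as water-filling over its SNR spectrum. Following Zamir, Kochman and Erez [4], they realize this rate by linear filters around a prediction loop. The loop is causal but the filters are not, so the realization is optimal only in the limit of infinite delay [3, Remark 3].

Two questions remain. What is the best performance at a given delay, when any nonlinear code is allowed? And how much delay is needed to come within $\epsilon$ of water-filling? This work answers both in the ideal-quantizer regime of [3], [4]. For smooth spectra whose water-filling solution discards a band of frequencies, the second answer is generically of order $\epsilon^{-1/3}$, and the leading constant depends only on the spectrum at the band edges.

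### A. Problem Formulation

Logarithms are natural, and $x_\pm=\max\{\pm x,0\}$. A sequence $u$ has transform $U(f)=\sum_k u_ke^{-\mathrm i2\pi kf}$. Integrals without limits, and the norms $\|\cdot\|_p$, are taken over the circle $f\in[-1/2,1/2)$.

Let $(\{X_t\},\{Y_t\})$ be a real, zero-mean, jointly stationary Gaussian pair. Then $Y$ is a filtered version of $X$ plus an independent noise $W$ with spectrum $S_W=S_Y-|S_{XY}|^2/S_X$.

**Standing assumption.** $S_X$ and $S_Y$ are bounded, and $S_X$ and $S_W$ are bounded away from zero.

Causal, causally invertible filtering of $X$ or of $Y$ does not change the problem defined below. We whiten $X$ in this way, and apply to $Y$ the filter that whitens $W$. Hence we may assume that
$$Y_t=(h*X)_t+W_t, \tag{1}$$
where $X$ and $W$ are independent, white and of unit variance. The filter $h$ may be two-sided. The SNR spectrum is
$$\Gamma=|H|^2=\frac{|S_{XY}|^2}{S_XS_Y-|S_{XY}|^2}.$$
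If the original spectra are $C^\infty$, then so are their minimum-phase factors, and so is $H$.

In [3], [4] the quantizer is modeled as additive Gaussian noise, which is justified by vector quantization across many streams. We make this explicit, as in sequential source coding [5], [6]. Let $\mathbf X_t,\mathbf Y_t\in\mathbb R^m$ collect $m$ independent copies of the source. A *code with delay* $d\ge0$ consists of messages $M_1,\dots,M_n$, where $M_t$ is a function of $\mathbf Y_{\le t+d}$ with values in a finite set $\mathcal M_t$. Its *rate* and *relevance* are
$$\frac1{nm}\sum_{t=1}^n\log|\mathcal M_t|\qquad\text{and}\qquad\frac1{nm}\sum_{t=1}^nI(\mathbf X_t;M^t\mid\mathbf X_{<t}). \tag{2}$$
The *IB rate with delay* $d$, denoted $\mathcal R_d(C)$, is the supremum of the relevance over all $n$, all $m$, and all codes of rate at most $C$.

The relevance in (2) is the usual log-loss gain, with a deadline added. A log-loss decoder outputs a density for $\mathbf X^n$, that is, a product of densities for $\mathbf X_t$ given $\mathbf X_{<t}$. We require that the $t$-th factor use only $M^t$. The resulting gain is a directed information [7]. If every factor could use $M^n$, the sum would be the ordinary IB objective $I(\mathbf X^n;M^n\mid\mathbf X_{\le0})$.

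*Contributions:* Theorem 1 characterizes $\mathcal R_d(C)$ for every delay under the standing assumption. A causal filter, a Gaussian test channel and binning are optimal among all codes. The formula has a closed form when $d=0$ and $h$ is causal.

Theorem 2, the main result, gives the price of delay for smooth spectra. If $\Gamma$ meets the water level $\theta$ at frequencies $f_j$, all with nonzero slope, then the loss is asymptotic to
$$\frac{\kappa}{4\theta(1+\theta)^2\,d^3}\sum_j\Gamma'(f_j)^2,$$
where $\kappa\in(0,\infty)$ is universal. Theorem 3 proves the corresponding law for squared error. All converses hold for every $m$, including $m=1$. The direct parts let $m\to\infty$.

### B. Related Work

The IB for Gaussian processes without a delay constraint is treated in [3], [8], [9]. Directed information was used as a bottleneck criterion in [10], for causal analysis of time series.

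For squared error, the nonanticipative rate-distortion function goes back to Gorbunov and Pinsker [11], who also studied delay at small distortion [12]. At zero delay, bounds for stationary Gaussian sources appear in [13], and a semidefinite program for Gauss–Markov sources in [14]. The closest work on positive delay is that of Ma and Ishwar [6]. They show that, for Gauss–Markov sources at sufficiently small distortion, a finite delay already matches noncausal coding. See also the recent work [15] on limited-delay video coding. The cubic law concerns the complementary regime, in which water-filling discards part of the spectrum. We know of no earlier sharp convergence rate in that regime, for either fidelity measure.

Several tools are borrowed. Converses that combine Fisher information with estimation error are familiar from the Gaussian CEO problem [16], [17]. Causal coding with binning is studied in [18], and our binning argument is that of [19]. Lemma 2 is a form of the conservation law for directed information [20].

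## II. Information Bottleneck with Finite Delay

### A. Review: IB without a delay constraint

Assume that $\Gamma$ does not vanish almost everywhere, and let $C>0$. The water-filling solution [3, Thm. 1] is
$$\mathcal R^{ib}(C)=\frac12\int\Big(\log\frac{1+\Gamma}{1+\theta}\Big)_+,\qquad C=\frac12\int\Big(\log\frac\Gamma\theta\Big)_+. \tag{3}$$

Call an even measurable function $\Omega$ with values in $[0,1]$ an *allocation*, and put
$$\rho(\Omega)=-\frac12\int\log(1-\Omega),\qquad\Phi_\infty(\Omega)=\frac12\int\log(1+\Gamma\Omega).$$
An allocation describes the test channel $Z=g*Y+N$, where $N$ is unit white Gaussian noise and $|G|^2=\Omega/(1-\Omega)$. The information rate between $X$ and $Z$ is $\Phi_\infty(\Omega)$, and that between $Y$ and $Z$ is $\Phi_\infty(\Omega)+\rho(\Omega)$. The pair (3) is attained by
$$\Omega_\theta=\frac{1}{1+\theta}\Big(1-\frac\theta\Gamma\Big)_+. \tag{4}$$

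We will use Szegő's theorem [21]: for integrable $S\ge0$, the infimum of $\int S|B|^2$ over causal polynomials $B$ with $b_0=1$ equals $\exp\int\log S$.

### B. IB with delay $d$

Define
$$\Phi_d(\Omega)=\frac12\log\ \inf_{b,v}\int\Big(|B|^2+\Omega\,|HB-V|^2\Big), \tag{5}$$
where $b,v\in\ell^2$ satisfy
$$b_0=1,\qquad b_k=0\ \ (k<0),\qquad v_k=0\ \ (k\le d).$$
Real and complex sequences give the same infimum, because the objective is convex and invariant under conjugating the coefficients. Taking $v=0$ and applying Szegő's theorem gives $\Phi_d\le\Phi_\infty$.

**Theorem 1.** *Under the standing assumption, for every $d\ge0$ and $C\ge0$,*
$$\mathcal R_d(C)=\sup\big\{\Phi_d(\Omega):\ \Phi_d(\Omega)+\rho(\Omega)\le C\big\}. \tag{6}$$

The functional $\Phi_d$ is concave and $\rho$ is convex. The trade-off between relevance and overhead $\rho$ is therefore a convex program.

**Corollary 1.** *If $h_k=0$ for $k<0$, then*
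$$\mathcal R_0(C)=\frac12\log\frac{1+h_0^2}{1+h_0^2e^{-2C}},$$
*and a flat allocation is optimal.*

If $H$ is also minimum phase, then $h_0^2=\exp\int\log\Gamma$. At zero delay, such a source behaves like a white one whose SNR is the geometric mean of $\Gamma$.

**Remark 1.** Suppose that $\Gamma<\theta$ on a set of positive measure. By Szegő's theorem, the admissible functions $V$ are then dense in $L^2(\Omega_\theta\,df)$, so $\Phi_d(\Omega_\theta)=0$ for every finite $d$. Lemma 3 below gives $\Phi_d(\Omega_\theta+\epsilon)\to0$ as $\epsilon\downarrow0$. At a fixed delay, approaching the ideal filter in this way destroys all relevance. The filter must be designed for the delay.

## III. The Price of Delay

Near a band edge, $\Omega_\theta$ looks like a ramp. The proofs show that delay $d$ acts, to leading order, as a requirement that the allocation be a nonnegative trigonometric polynomial of degree $d$. Magnifying the edge by a factor $d$ leads to the following problem.

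Let $\mathcal Q$ be the set of functions $q\ge0$ on $\mathbb R$ such that $q-x_+\in L^2(\mathbb R)$ and the distributional Fourier transform of $q$, with kernel $e^{-\mathrm i2\pi tx}$, is supported in $[-1,1]$. Define
$$\mathcal E(q)=\int_{\mathbb R}\big[(q(x)-x_+)^2+2x_-\,q(x)\big]dx,\qquad\kappa=\inf_{q\in\mathcal Q}\mathcal E(q). \tag{7}$$

**Lemma 1.** *We have $1/(24\pi^4)\le\kappa<\infty$, and the infimum is attained by a unique $q^\circ\in\mathcal Q$. For every $q\in\mathcal Q$, the function $q-x_+$ is bounded.*

**Theorem 2.** *In addition to the standing assumption, let $S_X,S_Y,S_{XY}$ be $C^\infty$, with $\Gamma\not\equiv0$. Fix $C>0$, with water level $\theta$.*

*(i) Suppose that the solutions of $\Gamma(f)=\theta$ are $f_1,\dots,f_J$, where $J\ge1$, and that $\Gamma'(f_j)\ne0$ for all $j$. Then*
$$\lim_{d\to\infty}d^3\big(\mathcal R^{ib}(C)-\mathcal R_d(C)\big)=\frac{\kappa}{4\theta(1+\theta)^2}\sum_{j=1}^J\Gamma'(f_j)^2. \tag{8}$$

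*(ii) If $\Gamma\ge\theta$ everywhere, then $\mathcal R^{ib}(C)-\mathcal R_d(C)=O(d^{-k})$ for every $k$.*

For rational spectra satisfying these assumptions, the two cases cover all but finitely many values of $C$. Although $\mathcal R_d$ depends on the phase of $H$, the limit (8) does not.

**Remark 2.** In case (i), the optimal shape of the transition band is also universal. Put
$$s_j=|\Gamma'(f_j)|,\qquad\epsilon_j=\operatorname{sign}\Gamma'(f_j),\qquad c_j=\frac{s_j}{\theta(1+\theta)}. \tag{9}$$
Let $\Omega_d$ be feasible in (6) and within $o(d^{-3})$ of optimal. Then $d\,\Omega_d(f_j+\epsilon_jx/d)/c_j$ converges to $q^\circ(x)$, weakly in $L^2$ on bounded intervals (Appendix H).

**Remark 3.** The allocations constructed in Appendix G are strictly positive and satisfy $\Phi_\infty+\rho=C$. This sum is the information rate across the Gaussian test channel, which equals the single-letter mutual information inside the prediction loop of [3], [4]. Thus that loop, with a redesigned causal prefilter and no binning, already attains the constant in (8).

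## IV. Quadratic Distortion

Consider now a single stationary Gaussian source $Y$, with spectrum $S$ bounded above and away from zero. Codes are as in Section I-A, and the decoder reproduces $\mathbf Y_t$ from $M^t$ alone. Let $D_d(C)$ be the infimum of the mean squared error per sample at rate at most $C$ and delay $d$. Without a delay constraint, the optimum is
$$D(C)=\int\min\{S,\theta\},\qquad C=\frac12\int\Big(\log\frac S\theta\Big)_+.$$
Let $U$ be the complex conjugate of the minimum-phase factor of $S$.

**Theorem 3.** *For every $d\ge0$ and $C>0$,*
$$D_d(C)=\int S-\sup_{\rho(\Omega)\le C}\ \inf_{v}\int\Omega\,|U-V|^2, \tag{10}$$
*where $v_k=0$ for $k\le d$. Suppose further that $S$ is $C^\infty$, that the solutions of $S(f)=\theta$ are $f_1,\dots,f_J$ with $J\ge1$, and that all $S'(f_j)\ne0$. Then*
$$\lim_{d\to\infty}d^3\big(D_d(C)-D(C)\big)=\frac{\kappa}{2\theta}\sum_{j=1}^JS'(f_j)^2. \tag{11}$$

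For example, take the Gauss–Markov spectrum $S(f)=|1-ae^{-\mathrm i2\pi f}|^{-2}$ with $0<a<1$. If $\theta\le(1+a)^{-2}$, the allocation $1-\theta/S$ has degree one, and (10) gives $D_1=D$, in agreement with [6]. If $(1+a)^{-2}<\theta<(1-a)^{-2}$, no finite delay suffices. With $S(f_1)=\theta$,
$$D_d(C)-D(C)\sim\frac{16\pi^2\kappa\,a^2\theta^3\sin^2(2\pi f_1)}{d^3}.$$

## V. Concluding Remarks

We have determined the finite-delay IB rate of a stationary Gaussian pair in the ideal-quantizer regime. For smooth spectra that cross the water level with nonzero slope, the price of delay is cubic and is paid at the band edges. One extremal problem governs it under both log-loss and squared error.

We have not evaluated $\kappa$ in closed form. For a fixed number of streams, our results give only converse bounds, since the quantizer adds a loss of its own. Theorem 1 covers bounded discontinuous spectra, but their asymptotics are not treated here.

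## Appendix

### A. Two Auxiliary Lemmas

**Lemma 2.** *Let $X\to Y\to Z^n$ be a Markov chain with $I(Y;Z^n)<\infty$, where $X$ and $Y$ denote entire processes. Put $\alpha_t=I(X_t;Z^t\mid X_{<t})$ and $r_t=I(Y;Z_t\mid Z^{t-1},X_{<t})$. Then*
$$\sum_{t=1}^nr_t=\sum_{t=1}^n\alpha_t+I(Y;Z^n\mid X)+I(X_{>n};Z^n\mid X_{\le n}). \tag{12}$$

*Proof.* Expanding $I(Y;Z^t\mid X_{<t})=I(X_t,Y;Z^t\mid X_{<t})$ in two ways gives
$$I(Y;Z^{t-1}\mid X_{\le t-1})+r_t=\alpha_t+I(Y;Z^t\mid X_{\le t}).$$
Sum over $t$, and apply the chain rule to $I(Y;Z^n\mid X_{\le n})=I(X_{>n},Y;Z^n\mid X_{\le n})$. ∎

**Lemma 3.** *$\Phi_d$ is nondecreasing in $\Omega$, and $s\mapsto\Phi_d(s\Omega)$ is continuous on $[0,1]$ and vanishes at $0$. Also $\Phi_d(\Omega+\epsilon)\downarrow\Phi_d(\Omega)$ as $\epsilon\downarrow0$.*

*Proof.* The functional $e^{2\Phi_d}$ is an infimum of nondecreasing affine functionals, and equals $1$ at $\Omega=0$. Along a segment it is concave and upper semicontinuous, hence continuous. The last claim is an interchange of two infima. ∎

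### B. Proof of the Converse Part of Theorem 1

Take a code of rate at most $C$ and relevance $R$. Lemma 2, applied to the $m$ streams with $Z_t=M_t$, gives
$$I(\mathbf Y;M^n\mid\mathbf X)\le nm(C-R). \tag{13}$$

Fix real $b,v$ as in (5), with $b$ finitely supported, and let $u=h*b-v$. For each stream define
$$\xi_t=\sum_kb_kX_{t+k},\qquad\zeta_t=\sum_ku_kW_{t+k},\qquad\hat\zeta_t=\mathbb E[\zeta_t\mid\mathbf X,M^n].$$

*Step 1: one sample.* Fix a time $t$ and a stream. Let $T$ consist of $M^t$, $\mathbf X_{<t}$, and the time-$t$ samples of $X$ in the preceding streams. By the chain rule and independence, $nmR$ is the sum of $I(X_t;T)$ over all times and streams.

In the chosen stream, shift $X_{t+k}$ by $\epsilon b_k$ and $W_{t+k}$ by $-\epsilon u_k$, for all $k$. This shifts $Y_{t+k}$ by $\epsilon v_k$, which is zero for $k\le d$. Hence $T$ is unchanged, while $X_t$ moves by $\epsilon$. The shift lies in $\ell^2$, so differentiating the Cameron–Martin formula gives
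$$\mathbb E[\psi'(X_t)\mathbf 1_A(T)]=\mathbb E[\psi(X_t)\mathbf 1_A(T)(\xi_t-\zeta_t)]$$
for all $\psi\in C_c^\infty(\mathbb R)$ and measurable $A$.

Thus the conditional law of $X_t$ given $T$ has score $-\mathbb E[\xi_t-\zeta_t\mid X_t,T]$. The pair $(X_t,T)$ is a function of $(\mathbf X,M^n)$, and $\mathbb E[\xi_t\hat\zeta_t]=\mathbb E[\xi_t\zeta_t]=0$. The mean conditional Fisher information is therefore at most
$$\mathbb E(\xi_t-\hat\zeta_t)^2=\|B\|_2^2+\mathbb E\hat\zeta_t^2 .$$

By Stam's inequality [22], a density on $\mathbb R$ with Fisher information $F$ has differential entropy at least $\frac12\log(2\pi e/F)$. Since $X_t$ is standard normal, Jensen's inequality gives $I(X_t;T)\le\frac12\log(\|B\|_2^2+\mathbb E\hat\zeta_t^2)$. Averaging, and using concavity once more,
$$e^{2R}\le\|B\|_2^2+\frac1{nm}\sum\mathbb E\hat\zeta_t^2, \tag{14}$$
where the sum is over all times and streams.

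*Step 2: the rate constraint.* In each stream, $\zeta$ is stationary with spectrum $|U|^2$ and is independent of $\mathbf X$. Diagonalize the covariance of $(\zeta_1,\dots,\zeta_n)$ in each stream. This gives $nm$ independent Gaussian components. If $E_\nu$ is the transform of the $\nu$-th real unit eigenvector, the $\nu$-th variance is $\int|U|^2|E_\nu|^2$. Moreover $\int|E_\nu|^2=1$ and $\sum_\nu|E_\nu(f)|^2=nm$.

Let $\omega_\nu$ be the fraction of the $\nu$-th variance explained by conditioning on $(\mathbf X,M^n)$. The scalar Gaussian rate-distortion bound, independence of the components, and (13) give
$$-\frac12\sum_\nu\log(1-\omega_\nu)\le nm(C-R).$$
Set $\Omega=\frac1{nm}\sum_\nu\omega_\nu|E_\nu|^2$. By Jensen's inequality $\rho(\Omega)\le C-R$, and the last term of (14) equals $\int\Omega|U|^2$. Finitely supported $b$ are dense, so
$$e^{2R}\le\inf_{b,v}\ \max_{\rho(\Omega)\le C-R}\int\big(|B|^2+\Omega|HB-V|^2\big).$$

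*Step 3: minimax.* The allocations with $\rho\le C-R$ form a convex, weakly compact subset of $L^2$. They are uniformly bounded, so the objective is affine and weakly continuous in $\Omega$ on this set. It is convex and continuous in $(b,v)$. By Sion's theorem [23] the infimum and maximum can be exchanged.

Hence some $\Omega$ satisfies $\rho(\Omega)\le C-R$ and $\Phi_d(\Omega)\ge R$. By Lemma 3, $\Phi_d(s\Omega)=R$ for some $s\in[0,1]$, and $s\Omega$ is feasible in (6). ∎

### C. Proof of the Direct Part of Theorem 1

Let $\Omega$ be feasible, with $\Phi_d(\Omega)>0$. Replace it by $s\Omega+\epsilon$, first taking $s<1$ close to $1$ and then $\epsilon$ small. By Lemma 3, we may therefore assume that $\Omega$ is bounded away from $0$ and $1$ and that $\Phi_d(\Omega)+\rho(\Omega)<C$.

*Step 1: the test channel.* Let $G$ and $K$ be minimum phase, with $|G|^2=\Omega/(1-\Omega)$ and $|K|^2=1+|G|^2$. Let
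$$Z_t=(g*Y)_{t+d}+N_t,$$
where $N$ is independent unit white Gaussian noise. The filter $A=G/K$ is causal and causally invertible, and $|A|^2=\Omega$. Filtering $Z$ by $1/K$ gives $(a*h*X)_{t+d}$ plus unit white noise independent of $X$.

Given $X_{<0}$, observing $Z_{\le0}$ thus amounts to observing $\mathcal TX_{\ge0}$ in white noise, where $\mathcal Tb=((a*h*b)_k)_{k\le d}$. The conditional variance of $X_0$ is the $(0,0)$ entry of $(I+\mathcal T^*\mathcal T)^{-1}$. Its reciprocal is
$$\min_{b_0=1}\big(\|b\|_{\ell^2}^2+\|\mathcal Tb\|_{\ell^2}^2\big).$$
Convolution with $a$ is a bijection of the $\ell^2$ sequences supported on $k>d$. Hence
$$\|\mathcal Tb\|_{\ell^2}^2=\min_v\int\Omega|HB-V|^2, \tag{15}$$
and so $I(X_0;Z_{\le0}\mid X_{<0})=\Phi_d(\Omega)$. By stationarity, the quantities $\alpha_t$ of Lemma 2 increase to $\Phi_d(\Omega)$.

By Szegő's theorem, $I(Y;Z^n\mid X)=n\rho(\Omega)+o(n)$. Conditioning also on $W$, which is independent of $X$, and bounding the information in white noise by half the signal energy, we get
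$$I(X_{>n};Z^n\mid X_{\le n})\le\frac12\sum_{t=1}^n\ \sum_{k<t+d-n}(g*h)_k^2=o(n).$$
By (12), we can fix $n$ such that $\frac1n\sum r_t<C$ and $\frac1n\sum\alpha_t$ is as close to $\Phi_d(\Omega)$ as desired.

*Step 2: binning.* Replace $Z_t$ by a fine finite quantization $Q_t$. This changes $\alpha_t$ and $r_t=I(Y;Z^t\mid X_{<t})-I(Y;Z^{t-1}\mid X_{<t})$ arbitrarily little, and we keep the same notation. Given $Y_{\le t+d}$, the variable $Q_t$ is independent of $(X,Y,Q^{t-1})$. Writing $\mathsf H$ for entropy, we have
$$r_t=\mathsf H(Q_t\mid Q^{t-1},X_{<t})-\mathsf H(Q_t\mid Y_{\le t+d}).$$

Take $m$ streams. Assign to each value of $\mathbf Q_t$ two independent uniform bin indices, $M_t'$ and $M_t$. Let the rate of $M_t'$ be slightly below $\mathsf H(Q_t\mid Y_{\le t+d})$. Let the rate of $M_t$ be slightly above $r_t$, so that the two rates add to more than $\mathsf H(Q_t\mid Q^{t-1},X_{<t})$. As $m\to\infty$, two standard facts hold on average over the binning:

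- $M_t'$ is uniform and independent of $\mathbf Y_{\le t+d}$, up to vanishing total variation (leftover hashing).
- $\mathbf Q_t$ can be recovered from $(M_t',M_t,\mathbf Q^{t-1},\mathbf X_{<t})$ with vanishing error probability (Slepian–Wolf).

Both use only the law of large numbers for the conditional information density of the finite-valued $Q_t$. They therefore allow general conditioning variables.

As in [19], now draw $M_t'$ uniformly as common randomness. The encoder samples $\mathbf Q_t$ from its conditional law given $(\mathbf Y_{\le t+d},M_t')$ and sends $M_t$. The decoder forms $\hat{\mathbf Q}_t$, using its earlier estimates in place of $\mathbf Q^{t-1}$. By induction on $t\le n$, the law of $(\mathbf X,\mathbf Y,\hat{\mathbf Q}^n)$ is within $o(1)$ in total variation of the law of $m$ independent copies of $(X,Y,Q^n)$.

*Step 3: relevance.* For a fixed string $q$, let
$$L_t=\frac{\mathbb P(Q^t=q\mid X_{\le t})}{\mathbb P(Q^t=q\mid X_{<t})},\qquad\psi_t(X_{\le t},q)=\log\big(\eta+(1-\eta)\min\{L_t,1/\eta\}\big).$$
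The function $\psi_t$ is bounded, and $\mathbb E[e^{\psi_t(X_{\le t},q)}\mid X_{<t}]\le1$. Also $\liminf_{\eta\downarrow0}\mathbb E\psi_t(X_{\le t},Q^t)\ge\alpha_t$.

Once all auxiliary randomness is fixed, the code is deterministic and $\hat{\mathbf Q}^t$ is a function of $(M^t,\mathbf X_{<t})$. The Donsker–Varadhan inequality then shows that $I(\mathbf X_t;M^t\mid\mathbf X_{<t})$ is at least the sum over streams of $\mathbb E\psi_t(X_{\le t},\hat Q^t)$.

Since $\psi_t$ is bounded, Step 2 shows that the resulting lower bound on the relevance, averaged over the auxiliary randomness, tends to $\frac1n\sum_t\mathbb E\psi_t(X_{\le t},Q^t)$. Some realization attains at least this average. Letting $\eta\downarrow0$ completes the proof. ∎

### D. Proof of Corollary 1

For every $b$, the sequence $h*b-v$ ranges over all causal $\ell^2$ sequences with leading coefficient $h_0$. By Szegő's theorem,
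$$e^{2\Phi_0(\Omega)}=1+h_0^2\,\omega,\qquad\omega=\exp\int\log\Omega .$$
Replacing $\Omega$ by the constant $\omega$ preserves $\Phi_0$, and by Jensen's inequality it does not increase $\rho$. The constraint in (6) becomes $(1+h_0^2\omega)/(1-\omega)\le e^{2C}$. Solving with equality gives the result. ∎

### E. Proof of Lemma 1

Let $p=q-x_+$. For $|t|>1$, the Fourier transform of $p$ equals $(2\pi t)^{-2}$. Parseval's identity gives
$$\mathcal E(q)\ge2\int_1^\infty(2\pi t)^{-4}dt=\frac1{24\pi^4}.$$
The transform of $p$ is square integrable on $[-1,1]$, hence integrable on $\mathbb R$. Thus $p$ is bounded.

Let $\xi$ have density proportional to $(\sin(\pi x/3)/x)^6$, whose transform is supported in $[-1,1]$. Take $q(x)=\mathbb E(x-\xi)_+$. Then $p(x)=\mathbb E(\xi-|x|)_+=O(|x|^{-4})$, so $q\in\mathcal Q$ and $\mathcal E(q)<\infty$.

Finally, the admissible functions $p$ form a closed convex subset of $L^2(\mathbb R)$. On this set $\mathcal E$ is coercive, lower semicontinuous by Fatou's lemma, and strictly convex where finite. It therefore has a unique minimizer. ∎

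### F. Expansion Around Water-Filling

Assume the hypotheses of Theorem 2. Write $R=\mathcal R^{ib}(C)$, $\Lambda=e^{2R}$ and $\delta=\Omega-\Omega_\theta$. For $\rho(\Omega)<\infty$, define
$$\mathcal D(\Omega)=\big[R-\theta\rho(\Omega_\theta)\big]-\big[\Phi_\infty(\Omega)-\theta\rho(\Omega)\big].$$
The function $\omega\mapsto\frac12\log(1+\Gamma\omega)+\frac\theta2\log(1-\omega)$ has derivative $-\frac12(\theta-\Gamma)_+$ at $\Omega_\theta$. Taylor's formula gives
$$\mathcal D(\Omega)=\frac12\int(\theta-\Gamma)_+\Omega+\frac14\int\Big[\frac{\Gamma^2}{(1+\Gamma\tilde\omega)^2}+\frac\theta{(1-\tilde\omega)^2}\Big]\delta^2, \tag{16}$$
where $\tilde\omega(f)$ lies between $\Omega_\theta(f)$ and $\Omega(f)$. The bracket is at least $\theta$, and it tends to $\theta(1+\theta)$ as $(f,\tilde\omega)\to(f_j,0)$.

If $\Omega$ is feasible in (6) and $\eta=R-\Phi_d(\Omega)$, then
$$\rho(\Omega)-\rho(\Omega_\theta)\le\eta,\qquad 0\le\mathcal D(\Omega)\le(1+\theta)\eta. \tag{17}$$
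In particular $\mathcal R_d(C)\le R$.

Let $\Pi$ be the orthogonal projection onto the coefficients $k\ge1$. Let $\mathcal W^r$ be the space of periodic functions with $r$ derivatives in $L^2$. Recall that $\mathcal W^1$ is an algebra of continuous functions. Put
$$\ell=\log(1+\Gamma\Omega_\theta),\qquad B_\theta=e^{-\Pi\ell},\qquad U_\theta=HB_\theta.$$
Since $\ell$ is Lipschitz, $B_\theta$ and $1/B_\theta$ lie in $\mathcal W^1$. Both are causal with leading coefficient $1$, and $|B_\theta|^2(1+\Gamma\Omega_\theta)=\Lambda$. Consequently,
$$\int|B_\theta|^2(1+\Gamma\Omega)=\Lambda\Big(1+\int y\Big),\qquad y=\frac{\Gamma\delta}{1+\Gamma\Omega_\theta}. \tag{18}$$

**Lemma 4.** *Let the allocation $\Omega$ and the function $P$ be trigonometric polynomials whose degrees add to at most $d$. Put $E=U_\theta-P$. Then*
$$e^{2\Phi_d(\Omega)}\ge\Lambda\Big(1+\int y\Big)-\int\Omega|E|^2-\big\|\Pi(\Gamma B_\theta\delta-\Omega E\bar H)\big\|_2^2. \tag{19}$$

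*Proof.* Write $B=B_\theta+\beta$, so that $\Pi\beta=\beta$, and let $\Delta=H\beta-V$. The objective in (5) equals
$$\int|B_\theta|^2(1+\Gamma\Omega)+\|\beta\|_2^2+\int\Omega|\Delta|^2+2\operatorname{Re}\int\big(\bar B_\theta\beta+\Omega\bar U_\theta\Delta\big).$$
The degree condition gives $\int\Omega\bar PV=0$. Also $\int\bar B_\theta(1+\Gamma\Omega_\theta)\beta=\Lambda\int\beta/B_\theta=0$. Hence the last integral in the objective equals
$$\int\Omega\bar E\Delta+\int\overline{(\Gamma B_\theta\delta-\Omega E\bar H)}\,\beta .$$
Complete the squares in $\Delta$ and in $\beta$, and use (18). ∎

In case (i), let $\sigma(f)=\prod_j(e^{\mathrm i2\pi f}-e^{\mathrm i2\pi f_j})$. Its modulus is comparable to the distance from $f$ to the nearest edge $f_j$.

**Lemma 5.** *In case (i), fix $\epsilon\in(0,1/2)$. Let $\Omega=\Omega_d$ be allocations that are trigonometric polynomials of degree at most $(1-\epsilon)d$, with*
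$$\|\delta\|_\infty=O(d^{-1}),\qquad\|\delta\|_2=O(d^{-3/2}),\qquad\|\sigma\delta\|_2=o(d^{-3/2}). \tag{20}$$
*Then $\Phi_\infty(\Omega)-\Phi_d(\Omega)=o(d^{-3})$.*

*Proof.* Split the circle into an arbitrarily small neighborhood of the edges and its complement. Then (20) gives
$$\|\delta\|_1=o(d^{-3/2}),\qquad\|\psi\delta\|_2=o(d^{-3/2}) \tag{21}$$
for every fixed continuous $\psi$ that vanishes at the edges.

We first show that $\sigma U_\theta\in\mathcal W^2$. The function $\ell'$ is piecewise smooth and jumps only at the edges, so $\sigma\ell'$ is Lipschitz. The difference $\sigma\Pi\ell'-\Pi(\sigma\ell')$ is a trigonometric polynomial, so $\sigma\Pi\ell'\in\mathcal W^1$. Therefore
$$(\sigma U_\theta)'=\sigma'U_\theta+\sigma H'B_\theta-U_\theta\,\sigma\Pi\ell'\in\mathcal W^1 .$$

Let $L=\lfloor\epsilon d/2\rfloor$. Let $\mu(k)$ be $0$ for $|k|\le L$, be $1$ for $|k|\ge2L$, and be linear in between. Obtain $E$ by multiplying the coefficients of $U_\theta$ by $\mu$. Then $P=U_\theta-E$ has degree at most $\epsilon d$. Since $U_\theta\in\mathcal W^1$, we have $\|E\|_2=o(d^{-1})$.

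The $k$-th coefficient of $\sigma E$ is
$$\mu(k)(\sigma U_\theta)_k+\sum_l\sigma_l\,\big(\mu(k-l)-\mu(k)\big)(U_\theta)_{k-l}.$$
The first term has $\ell^2$ norm $o(d^{-2})$, because $\sigma U_\theta\in\mathcal W^2$. So does the second, because the differences of $\mu$ are $O(1/d)$ and vanish unless $|k-l|\ge L-J$. Thus $\|\sigma E\|_2=o(d^{-2})$. As $\Omega=O(|\sigma|+1/d)$, we obtain
$$\int\Omega|E|^2=O\big(\|\sigma E\|_2\|E\|_2+\|E\|_2^2/d\big)=o(d^{-3}). \tag{22}$$
In particular $\|\Omega E\bar H\|_2=o(d^{-3/2})$.

At each edge, $|\Gamma B_\theta|=\theta\sqrt\Lambda$. Choose a smooth $\tau$ of constant modulus $\theta\sqrt\Lambda$ that agrees with $\Gamma B_\theta$ at the edges. The commutator $\Pi\tau-\tau\Pi$ has a kernel bounded by $\sum_k|k||\tau_k|$, so it maps $L^1$ boundedly into $L^2$. By (21), and because $\delta$ is real,
$$\|\Pi(\Gamma B_\theta\delta)\|_2\le\theta\sqrt\Lambda\,\|\Pi\delta\|_2+o(d^{-3/2})\le\theta\sqrt{\Lambda/2}\,\|\delta\|_2+o(d^{-3/2}).$$
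Lemma 4 now gives
$$e^{2\Phi_d(\Omega)}\ge\Lambda\Big(1+\int y-\frac{\theta^2}2\|\delta\|_2^2\Big)-o(d^{-3}). \tag{23}$$

On the other hand, $e^{2\Phi_\infty(\Omega)}=\Lambda\exp\int\log(1+y)$. By (20) and (21),
$$\Big(\int y\Big)^2=o(d^{-3}),\qquad\int y^2=\theta^2\|\delta\|_2^2+o(d^{-3}),\qquad\int|y|^3=O(d^{-4}).$$
So $e^{2\Phi_\infty(\Omega)}$ equals the right side of (23) up to $o(d^{-3})$. Since $\Phi_d\le\Phi_\infty$, the lemma follows. ∎

### G. Proof of the Direct Part of Theorem 2

*Case (i).* Fix $\epsilon\in(0,1/2)$. Let $N=(1-2\epsilon)d$ and $p=q^\circ-x_+$, and recall (9). Near $f_j$ we can write
$$\Omega_\theta(f)=w_j(f)\,\big(\epsilon_j(f-f_j)\big)_+,$$
where $w_j$ is smooth and positive and $w_j(f_j)=c_j$. Choose smooth cutoffs $0\le\chi_j\le1$ with disjoint supports inside these neighborhoods, equal to $1$ near $f_j$. Choose them symmetrically under $f\mapsto-f$. Define
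$$\delta^0=\frac1N\sum_j\chi_jw_j\,p\big(\epsilon_jN(f-f_j)\big).$$
Then
$$\Omega^0:=\Omega_\theta+\delta^0=\Big(1-\sum_j\chi_j\Big)\Omega_\theta+\frac1N\sum_j\chi_jw_j\,q^\circ\big(\epsilon_jN(f-f_j)\big) \tag{24}$$
is even and nonnegative.

The function $p$ is bounded and square integrable, and $x_-q^\circ$ is integrable. Substitute $x=\epsilon_jN(f-f_j)$ and use dominated convergence. This shows that $\delta^0$ satisfies (20), and that
$$N^3\|\delta^0\|_2^2\to\sum_jc_j^2\int_{\mathbb R}p^2,\qquad N^3\int(\theta-\Gamma)_+\Omega^0\to\sum_js_jc_j\int_{\mathbb R}x_-q^\circ. \tag{25}$$

Next we turn $\Omega^0$ into a polynomial. The first term on the right of (24) is a fixed smooth function. Each other term is a fixed function $\chi_jw_j\in C_c^\infty$, multiplied by a function whose spectrum lies in $[-N,N]$ and which is $O(1+|f|)$ on $\mathbb R$, uniformly in $N$.

Consider the coefficient of such a term at $|k|=N+L$, with $L\ge1$. Split $\chi_jw_j$ smoothly into a part with spectrum in $[-L/2,L/2]$ and a remainder. The first part contributes nothing. The Schwartz seminorms of the remainder decay faster than any power of $L$, and hence so does the coefficient.

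Truncating the Fourier series of $\Omega^0$ at degree $(1-\epsilon)d=N+\epsilon d$ therefore changes it uniformly by $o(d^{-5})$. Add $d^{-5}$ to the truncation, and call the resulting positive polynomial $\Omega^1$.

By (21), $\Phi_\infty(\Omega^1)+\rho(\Omega^1)=C+o(d^{-3/2})$. The derivative of $s\mapsto\Phi_\infty(s\Omega^1)+\rho(s\Omega^1)$ is at least $\frac12\int\Omega^1$, which is bounded away from zero. Hence there is $s=1+o(d^{-3/2})$ such that $\Omega=s\Omega^1$ satisfies
$$\Phi_\infty(\Omega)+\rho(\Omega)=C. \tag{26}$$
Since $\Omega_\theta\le1/(1+\theta)$, the function $\Omega$ is an allocation for large $d$. It is feasible in (6).

We have $\|\delta-\delta^0\|_\infty=o(d^{-3/2})$ and $\Omega=s\Omega^0+O(d^{-5})$. Thus (20) and (25) also hold for $\delta$ and $\Omega$. By (26), (16) and (21),
$$(1+\theta)\big(R-\Phi_\infty(\Omega)\big)=\mathcal D(\Omega)=\frac12\int(\theta-\Gamma)_+\Omega+\frac{\theta(1+\theta)}4\|\delta\|_2^2+o(d^{-3}).$$
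By (25) and (9), the right side equals
$$\frac{\kappa}{4\theta(1+\theta)N^3}\sum_js_j^2+o(d^{-3}).$$
Lemma 5 allows us to replace $\Phi_\infty$ by $\Phi_d$. Apply Theorem 1 and let $\epsilon\downarrow0$. This shows that the upper limit in (8) is at most the stated constant.

*Case (ii).* Here $\Omega_\theta$ and $U_\theta$ are smooth. Fix $k$. Truncate $\Omega_\theta$ at degree $d/2$, add $d^{-k}$, and rescale to obtain (26). Then $\|\delta\|_\infty=O(d^{-k})$. Let $P$ be the truncation of $U_\theta$ at degree $d/2$. Lemma 4 gives $e^{2\Phi_d(\Omega)}\ge\Lambda-O(d^{-k})$. Together with (17), this proves (ii). ∎

### H. Proof of the Converse Part of Theorem 2

Let $\Omega=\Omega_d$ be feasible in (6), with $\Phi_d(\Omega)\ge\mathcal R_d(C)-o(d^{-3})$. Put $\eta=R-\Phi_d(\Omega)$. By Appendix G, $\eta=O(d^{-3})$. By (16) and (17), $\|\delta\|_2^2=O(d^{-3})$.

*Step 1: limiting profiles.* For each edge, define
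$$p_{j,d}(x)=\frac d{c_j}\,\delta(f_j+\epsilon_jx/d)\quad\text{for }|x|\le\sqrt d,$$
and set it to zero elsewhere. These functions are bounded in $L^2(\mathbb R)$. From any subsequence of delays, extract a further one along which $p_{j,d}\to p_j$ weakly for every $j$.

Locally uniformly in $x$,
$$d\,\Omega_\theta(f_j+\epsilon_jx/d)\to c_jx_+,\qquad d\,\big(\theta-\Gamma(f_j+\epsilon_jx/d)\big)_+\to s_jx_- .$$
Hence $d\,\Omega(f_j+\epsilon_jx/d)/c_j$ converges weakly on bounded intervals to $q_j=x_++p_j$. In particular $q_j\ge0$.

*Step 2: the profiles are band-limited.* Pointwise, $y\le\theta\delta/(1-\Omega_\theta)$. Indeed, equality holds where $\Gamma>\theta$, and elsewhere $\Omega_\theta=0$ and $\delta\ge0$. Convexity of $\rho$ and (17) then give $\int y\le2\theta\eta$.

Take $B=B_\theta$ in (5), and use (18) and $e^{2\Phi_d(\Omega)}\ge\Lambda(1-2\eta)$. For every admissible $V$,
$$2\operatorname{Re}\int\Omega\,\bar U_\theta V\le2\Lambda(1+\theta)\eta+\int\Omega|V|^2. \tag{27}$$

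Let $\varphi(x)=\int_{\mathbb R}\psi(t)e^{-\mathrm i2\pi tx}dt$, where $\psi\in C_c^\infty((1,\infty))$. For $z\in\mathbb C$, put
$$V(f)=\frac zd\sum_{l\in\mathbb Z}\varphi\big(d(f-f_j+l)\big).$$
Its coefficients are $v_k=zd^{-2}\psi(k/d)e^{\mathrm i2\pi kf_j}$. They vanish for $k\le d$, so $V$ is admissible. Since $\Omega_\theta$ is Lipschitz and vanishes at $f_j$, for fixed $z$ we have
$$\int\Omega|V|^2\le\int\Omega_\theta|V|^2+\|\delta\|_2\|V\|_4^2=O(d^{-4}).$$

Unfolding the sum over $l$ gives
$$d^3\int\Omega\,\bar U_\theta V=z\int_{\mathbb R}d\,(\Omega\bar U_\theta)(f_j+x/d)\,\varphi(x)\,dx\ \longrightarrow\ z\,c_j\overline{U_\theta(f_j)}\int_{\mathbb R}q_j(\epsilon_jx)\varphi(x)\,dx.$$
Here the range $|x|>\sqrt d$ is negligible, because $\Omega\le1$ and $\varphi$ decays rapidly. On the remaining range, the $\Omega_\theta$ part converges by dominated convergence. The $\delta$ part converges by the weak convergence of $p_{j,d}$ and the continuity of $U_\theta$.

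By (27), the real part of this limit is bounded above independently of $z$. Since $z$ is arbitrary and $|U_\theta(f_j)|^2=\theta\Lambda\ne0$, the last integral is zero. As $q_j$ is real, the same holds with $\bar\varphi$ in place of $\varphi$. Thus the transform of $q_j$ vanishes outside $[-1,1]$, and $q_j\in\mathcal Q$.

*Step 3: the cost.* Both integrands in (16) are nonnegative. Fix $L$, and keep only the intervals $|f-f_j|\le L/d$. In the second integral, also discard the set where $|\delta|>d^{-1/2}$. In the variable $x$, this set has measure at most $d^2\|\delta\|_2^2=O(1/d)$, so discarding it does not change the weak limits.

On what remains, the bracket in (16) tends uniformly to $\theta(1+\theta)$. Use weak lower semicontinuity of the $L^2$ norm, and then let $L\to\infty$. Along the chosen subsequence,
$$\liminf d^3\,\mathcal D(\Omega)\ \ge\ \sum_j\frac{s_j^2\,\mathcal E(q_j)}{4\theta(1+\theta)}\ \ge\ \frac{\kappa}{4\theta(1+\theta)}\sum_js_j^2. \tag{28}$$
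The initial subsequence was arbitrary, so (17) and Appendix G prove (8).

Comparing (28) with (8) and (17) forces $\mathcal E(q_j)=\kappa$ for every $j$. By Lemma 1, every subsequential limit $q_j$ equals $q^\circ$. This proves Remark 2. ∎

### I. Proof of Theorem 3

Let $W$ now be the unit-variance innovation process of $Y$. Then $Y_t=\sum_ku_kW_{t+k}$, with $u_k=0$ for $k>0$.

*Converse of (10).* For real admissible $v$, put $\zeta_t=\sum_k(u-v)_kW_{t+k}$. The samples $W_{>t+d}$ are independent of $M^t$, so $\mathbb E[Y_t\mid M^t]=\mathbb E[\zeta_t\mid M^t]$. The variance of $Y_t$ explained by $M^t$ is therefore at most the variance of $\zeta_t$ explained by $M^n$. Now apply Step 2 of Appendix B, with $\mathbf X$ absent and $C$ in place of $C-R$. The minimax exchange of Step 3 gives "$\ge$" in (10).

*Direct part of (10).* As in Appendix C, we may take $\Omega$ bounded away from $0$ and $1$, with $\rho(\Omega)<C$. Use the same filters, with $Z_t=(g*W)_{t+d}+N_t$. Filtering $Z$ by $1/K$ gives a unit white process, whose time-$t$ sample has covariance $(a*u)_{t+d}$ with $Y_0$. As in (15), the variance of $Y_0$ explained by $Z_{\le0}$ is
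$$\sum_{k\le d}(a*u)_k^2=\inf_v\int\Omega|U-V|^2.$$
Also $I(Y;Z^n)=n\rho(\Omega)+o(n)$. Quantize and bin as in Appendix C, without side information. The reproductions take finitely many values, so the squared errors are uniformly integrable. Convergence in total variation therefore gives convergence of the distortion. Fixing the auxiliary randomness proves "$\le$".

*Proof of (11).* Now put $\Omega_\theta=(1-\theta/S)_+$, $s_j=|S'(f_j)|$, $\epsilon_j=\operatorname{sign}S'(f_j)$ and $c_j=s_j/\theta$. The counterpart of (16) is
$$\mathcal D(\Omega):=\int S(\Omega_\theta-\Omega)+2\theta\big(\rho(\Omega)-C\big)=\int(\theta-S)_+\Omega+\frac\theta2\int\frac{\delta^2}{(1-\tilde\omega)^2}.$$

For the upper bound, use the polynomial of Appendix G, scaled so that $\rho(\Omega)=C$. The product $\Omega U$ has no coefficients beyond $d$, so $v=0$ is optimal in (10). The excess distortion therefore equals $\mathcal D(\Omega)$. By (25), with $S$ in place of $\Gamma$, this is
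$$\frac{\kappa}{2\theta N^3}\sum_js_j^2+o(d^{-3}).$$
Let $\epsilon\downarrow0$.

For the lower bound, let $\Omega$ be feasible in (10) and within $o(d^{-3})$ of optimal. Its excess distortion $\eta$ is $O(d^{-3})$, and for every admissible $V$,
$$\eta\ge\mathcal D(\Omega)+2\operatorname{Re}\int\Omega\,\bar UV-\int\Omega|V|^2 .$$
Taking $V=0$ gives $\mathcal D(\Omega)\le\eta$, and so $\|\delta\|_2^2=O(d^{-3})$. Dropping $\mathcal D(\Omega)\ge0$ gives the counterpart of (27). The function $U$ is continuous, with $|U(f_j)|^2=\theta$. Steps 1–3 of Appendix H therefore apply, and give profiles $q_j\in\mathcal Q$ with
$$\liminf d^3\eta\ \ge\ \sum_j\frac{s_j^2}{2\theta}\,\mathcal E(q_j)\ \ge\ \frac\kappa{2\theta}\sum_js_j^2. \qquad∎$$
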